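# Diffusion Distances under Noise: Error Bars, Coarse-Graining and Homogenization on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion distances are believed to be robust to noise because they average over many paths. We prove a form of this statement that holds on every weighted graph, for independent noise as large as the weights themselves. The distance between two points fluctuates by at most order $\ell\sqrt R$, where $\ell$ measures the longest edge in diffusion space and $R$ is the effective resistance between the points. Both numbers are computed from the observed graph, and the bound is sharp.

We then show that the noise can be coarse-grained away. At large times, the noisy diffusion agrees with the diffusion on one explicit deterministic graph whenever no single edge is a bottleneck. Up to a logarithm, this condition is also necessary. It follows that every graph of dimension greater than two homogenizes, with no assumption of symmetry or stationarity. Above dimension four we obtain the optimal error, and we prove self-averaging of the heat kernel on a large class of groups of exponential growth.

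## Index Terms

Diffusion maps, Robustness, Markov processes, Random graphs, Stochastic homogenization, Effective resistance, Concentration of measure

## I. Introduction

A graph built from data is one of many that could have been observed. A metric on that graph is useful only if a second measurement would give nearly the same distances. Lafon and Lee [1] made this a central argument for the diffusion distance [2]. On a noisy spiral, they found a standard deviation of 7% of the mean for the diffusion distance, against 42% for the geodesic distance. They attributed the difference to averaging over paths but gave no bound. Some condition is certainly needed: if two large clusters are joined by one edge, the noise on that edge sets the time at which the clusters merge.

Two bodies of work bear on the problem. The first shows that the noisy matrix is close to a deterministic one [3], [4], [5]. This requires small noise or large degrees. On a sparse graph with noise of order one, the matrix is not close to any deterministic matrix.

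The second is stochastic homogenization, where such noise averages out at large scales. On $\mathbb Z^d$ the optimal rates are known [6], [7], [8], and there are extensions to degenerate weights [9], point processes [10] and nested fractals [11]. These results rely on translations or self-similarity, which a general data graph lacks. On general graphs, fluctuations have been studied for the effective resistance [12], [13] and the geodesic distance [14]. Both quantities solve a minimization problem and are monotone in the weights. The diffusion distance has no such structure.

Three questions therefore remain. How large are the fluctuations of a given diffusion distance? Is there a deterministic diffusion behind the noisy one? Can robustness be recognized from a single observed graph? We answer all three in terms of the *lengths of the edges in diffusion space* (see Table I).

| Approach | sparse graph, noise of order one? | arbitrary graph? | controls the diffusion? |
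|---|---|---|---|
| Matrix concentration [3], [4] | no | yes | yes |
| Homogenization [6]–[11] | yes | no | yes |
| Resistance and geodesics [12]–[14] | yes | yes | no |
| This work | yes | yes | yes |

TABLE I. Approaches to random perturbations of a graph

Our first result is an error bar for each diffusion distance. It makes "many paths" precise: the number of edges on a shortest path, which enters the standard bound for geodesics, is replaced by the effective resistance. Our second result is a homogenization theorem for arbitrary graphs, with a converse. Our third needs only an isoperimetric-type assumption on the noise-free graph. It shows that in high dimension the noise moves a typical point by about one edge length in diffusion space.

The use of variance inequalities in homogenization goes back to Naddaf and Spencer [15] and Gloria and Otto [6], who combine them with elliptic regularity. No such regularity is available here. We compare two arbitrary samples directly, and then apply a coupling of Marton [16], [17] and a matrix inequality of Paulin, Mackey and Tropp [18]. Our bottleneck index is a relative of the leverage scores in [4] and of their subspace version in [19]. A criterion in the same spirit for geodesics is due to Aldous [14].

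Section II gives the error bars and Section III the coarse-graining theorem. Section IV treats examples and graphs of high dimension. The main proofs are in the Appendix.

## II. Error bars for diffusion distances

### A. Diffusion on a noisy graph

Let $\Omega$ be a set of $n\ge2$ points with masses $\pi(x)>0$, and let $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$. Each pair $e=\{x,y\}$ is called an edge and has a weight $w_e\ge0$ and an arbitrary orientation. Put
$$b_e=b_{xy}=\frac{\mathbf 1_x}{\pi(x)}-\frac{\mathbf 1_y}{\pi(y)},\qquad \nabla_ef=\langle b_e,f\rangle=f(x)-f(y).$$
With $(u\otimes v)f=\langle v,f\rangle u$, the Laplacian, the energy and the diffusion operator are
$$L=\sum_ew_e\,b_e\otimes b_e,\qquad \mathcal E(f)=\sum_ew_e(\nabla_ef)^2,\qquad P_t=\mathrm e^{-tL}.$$
The entries $p_t(x,y)$ of $P_t$ are transition probabilities, and the diffusion distance is given by
$$D_t^2(x,z)=\sum_y\frac{(p_t(x,y)-p_t(z,y))^2}{\pi(y)}=\|P_tb_{xz}\|^2 .$$
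This is the metric of [1] with two changes of convention. Time is continuous, and the masses stay fixed when the weights are perturbed. For instance, they may be the degrees of the noise-free graph. We write $D_t(e)$ for the distance between the endpoints of $e$.

The noise is a family $\xi=(\xi_1,\dots,\xi_N)$ of independent variables with values in standard Borel spaces. A *sample* is a point of the product space. Each weight is a bounded measurable function of the sample, with *amplitude*
$$a_e=\sup w_e-\inf w_e .$$
Let $E_i$ be the set of edges whose weight depends on $\xi_i$. We assume that each edge lies in at most two of these sets. The main cases are:

- *edge noise*, where the weights themselves are the independent variables;
- *point noise*, where $\xi_i$ is the position of the $i$-th data point and $w_e$ is a function of the two endpoints, as in the spiral experiment.

### B. Fluctuations and effective resistance

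**Definition 1 (mesh, resistance, regularity):** The mesh and the resistance of a sample at time $t$ are
$$\ell_t=\max_i\Big(\sum_{e\in E_i}a_eD_{t/4}^2(e)\Big)^{1/2},\qquad R_t(x,z)=\langle b_{xz},(L+1/t)^{-1}b_{xz}\rangle .$$
The sample is $\Lambda$-regular at time $t$ if
$$\sum_ea_e(\nabla_ef)^2\le\Lambda\big(\mathcal E(f)+\|f\|^2/t\big)\quad\text{for all }f. \tag{1}$$

The number $R_t(x,z)$ is at most the usual effective resistance. If no weight can vary by more than a factor $1+\Lambda$, then (1) holds for every sample and every $t$, including $t=\infty$. The condition also lets edges appear and disappear, provided the remaining edges can replace them.

**Theorem 2:** Fix $x\ne z$, numbers $t,\Lambda>0$ and $0<\eta<1$. There is a deterministic number $\overline D$ such that, outside an event of probability at most $\eta$, every sample that is $\Lambda$-regular at time $t$ satisfies
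$$|D_t(x,z)-\overline D|\le40\,\ell_t\sqrt{\Lambda(1+\Lambda)\,R_t(x,z)\,\log(2/\eta)} . \tag{2}$$

Given the amplitudes, both (1) and the right side of (2) can be evaluated on the observed graph. The distribution of the noise is not needed, and the size of the graph does not appear. With probability $1-2\eta$, two independent samples, if regular, differ by at most the sum of their error bars. Replacing $\eta$ by $\eta/n^2$ covers all pairs at once.

For comparison, the standard bound on the fluctuation of a geodesic distance is the noise amplitude times the square root of the number of edges on a shortest path [20]. With unit weights, the resistance never exceeds that number, and it is much smaller when there are many routes.

On a $d$-dimensional grid with weights in $[1,2]$ and side at least $\sqrt t$, the factor $\sqrt{R_t}$ is $O(t^{1/4})$ for $d=1$, $O(\sqrt{\log t})$ for $d=2$, and $O(1)$ for $d\ge3$. These are the growth rates of the corrector in the optimal Euclidean theory [7], [8].

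## III. Coarse-graining the noise

In this section we consider edge noise. We assume that every sample is connected and satisfies (1) with $t=\infty$ and a fixed $\Lambda\ge1$.

### A. Construction of a deterministic random walk

Averaging the weights does not give the right deterministic model. On a path, for example, the large-scale conductance is the harmonic mean of the weights. We therefore let the walk run for a time $s$ first and average afterwards.

The matrix $Q_s=(I+sL)^{-1}$ is the transition matrix of the walk stopped at an exponential time of mean $s$. Set
$$L_s=\frac{I-Q_s}{s}=L(I+sL)^{-1},\qquad \widetilde L_s=\mathbb E L_s .$$
The operator $L_s$ has the same eigenvectors as $L$, with eigenvalues $\lambda_j/(1+s\lambda_j)$. Its mean $\widetilde L_s$ is the Laplacian of the deterministic graph with weights
$$\widetilde w(x,y)=\frac{\pi(x)}{s}\,\mathbb E\,Q_s(x,y).$$
One jump on this graph is a run of the original walk, of mean duration $s$, in a fresh sample.

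### B. Approximation error. The bottleneck index

**Definition 3 (bottleneck index):** The bottleneck index of a sample at scale $s$ is
$$\delta_s=\max_e\,a_e\int_0^\infty(1-\mathrm e^{-u/s})\,D_{u/2}^2(e)\,du=\max_e\ \sup_{f\ne\mathrm{const}}\frac{a_e(\nabla_ef)^2}{\mathcal E(f)+s\|Lf\|^2}. \tag{3}$$
We denote its smallest median by $\overline\delta_s$.

Both expressions equal $\max_ea_e\langle b_e,(L+sL^2)^{-1}b_e\rangle$, with the inverse taken on functions of mean zero. Thus $\delta_s$ measures the largest share of the energy of a slowly varying function that one noisy edge can carry.

**Theorem 4:** There is a constant $C$, depending only on $\Lambda$, such that the following hold for all $s>0$ and $0<\eta<1$.

1. With probability at least $1-\eta$,
$$(1-\varepsilon)\widetilde L_s\preceq L_s\preceq(1+\varepsilon)\widetilde L_s,\qquad \varepsilon=C\,\overline\delta_s^{\,1/2}\log(n/\eta), \tag{4}$$
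and, in operator norm and for all $t>0$ simultaneously,
$$\|P_t-\mathrm e^{-t\widetilde L_s}\|\le C\varepsilon+s/t . \tag{5}$$
2. With probability at least $1-\eta$, we have $\overline\delta_s\le C\,\delta_s\log(2/\eta)$.
3. Suppose that, for some $\gamma>0$, we have $\mathbb P(|w_e-c|\ge\gamma a_e)\ge\gamma$ for all edges $e$ and all real $c$. Suppose also that some deterministic operator $M$ satisfies $(1-\varepsilon)M\preceq L_s\preceq(1+\varepsilon)M$ with probability at least $1-\gamma/(2n^2)$, for some $\varepsilon\le1/2$. Then $\overline\delta_s\le C\varepsilon/\gamma$.

By the min-max principle, (4) determines every eigenvalue $\lambda_j\ll1/s$ to small relative error, however small that eigenvalue is. By (5), one deterministic graph describes the diffusion at all times $t\gg s$. Part 2 shows that the hypothesis can be certified from one sample. Parts 1 and 3 show that $\overline\delta_s\log^2n\to0$ is sufficient for such an approximation, and that $\overline\delta_s\to0$ is necessary.

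As $s\to0$, the index becomes the largest value of $a_e$ times the effective resistance of $e$. This is the quantity that governs matrix concentration for $L$ itself [4], and it is of order one on a sparse graph with noise of order one. The index $\delta_s$ discards the part of the resistance that is accumulated before time $s$.

## IV. Examples and graphs of high dimension

### A. Sharpness of the error bars

Join $x$ to $z$ by $m$ disjoint paths of $k$ edges each, with independent weights equal to 1 or 2 with equal probability. Give $x$ and $z$ unit mass, and let the other masses tend to zero. Let $\rho_j$ be the sum of $1/w_e$ along path $j$, and let $c=\sum_j1/\rho_j$. In the limit the only finite nonzero eigenvalue is $2c$, and
$$D_t(x,z)=\sqrt2\,\mathrm e^{-2ct},\qquad D_t(e)=\frac{D_t(x,z)}{w_e\rho_j}\quad(e\text{ on path }j),\qquad R_t(x,z)=\frac{2}{2c+1/t}.$$
Take $t=k/m$. By the central limit theorem, $D_t(x,z)$ fluctuates on the scale $(km)^{-1/2}$. We also have $\ell_t\asymp1/k$ and $R_t\asymp k/m$, so $\ell_t\sqrt{R_t}\asymp(km)^{-1/2}$. Hence (2) has the right order for both large and small resistances. The geodesic distance $\min_j\rho_j$ gains little from the extra paths: for $m\ge2$ and $k\to\infty$, its relative fluctuation is of order $(k\log m)^{-1/2}$.

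An error of the order of an edge length is unavoidable on every sparse graph. Suppose that $\pi\equiv1$, the weighted degrees are at most $\Delta$, and $t\ge1/\Delta$. The function $h(u)=\langle b_e,P_ub_e\rangle$ is decreasing and at least $2\mathrm e^{-2\Delta u}$. Therefore
$$\frac{\partial\log D_t(e)}{\partial w_e}=-\frac1{2h(2t)}\int_0^{2t}h(u)h(2t-u)\,du\le-\frac12\int_0^{2t}h(u)\,du\le-\frac1{4\Delta}.$$
Noise of order one on $e$ thus changes $D_t(e)$ by at least a constant factor at all such times.

### B. Homogenization above dimension two

From now on $\pi\equiv1$, and $G$ is a connected graph with degrees at most $\Delta$. We say that $G$ has *dimension at least $d$*, with constant $K$, if the Nash inequality
$$\|f\|_2^{2+4/d}\le K\,\|f\|_1^{4/d}\sum_{e\in G}(\nabla_ef)^2 \tag{6}$$
holds whenever $\sum_xf(x)=0$. This is the case, with $K=K(c,d,\Delta)$, if every set $S$ of at most $n/2$ vertices has at least $c|S|^{1-1/d}$ boundary edges [21]. Inequality (6) implies the same inequality for every smaller $d$.

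Consider any weights with $w_e\ge1$ on $G$. Since $\|P_ub_{xz}\|_1\le2$, the function $y(u)=D_u^2(x,z)$ satisfies $y'\le-2^{1-4/d}y^{1+2/d}/K$. Integrating, as in Nash's argument, gives
$$D_u^2(x,z)\le\min\big\{2,\ 4(dK/4u)^{d/2}\big\}. \tag{7}$$
Inserting (7) into (3), with $1-\mathrm e^{-u/s}\le\min(1,u/s)$, and applying Theorem 4 gives the following.

**Corollary 5:** Let $G$ have dimension at least $d>2$, with $d\ne4$, and let $\beta=\min(1,d/2-1)$. Give its edges independent weights in $[1,1+\Lambda]$, and let $s\ge1$. Then $\delta_s\le Cs^{-\beta}$ for every sample, and with probability at least $1-1/n$,
$$\|P_t-\mathrm e^{-t\widetilde L_s}\|\le Cs^{-\beta/2}\log n+s/t\qquad\text{for all }t>0.$$
Here $C$ depends only on $d$, $K$ and $\Lambda$.

Averaging over a polylogarithmic time therefore removes the noise at all much later times.

The threshold $d>2$ is sharp. Join two copies of a bounded-degree expander by one edge $e$, and let $\chi=\pm1$ on the two halves. Write a function of mean zero as $f=f_0+c\chi$, where $f_0$ has mean zero on each half. Expansion gives $\|f_0\|^2\le C\mathcal E(f)$, and the bridge then gives $c^2\le C\mathcal E(f)$. Since $\|f_0\|\le\|f\|_1$ and $n|c|\le\|f\|_1$, inequality (6) holds with $d=2$.

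On the other hand, the solution of $Lf=\chi/n$ has $w_e|\nabla_ef|=1/2$, $\|Lf\|^2=1/n$ and $\mathcal E(f)=c\le C$. Hence $\delta_s$ is bounded below for all $s\le n$. Part 3 of Theorem 4 then rules out an accurate deterministic approximation.

### C. The optimal error above dimension four. Shortcuts

We now also allow random shortcuts. All weights are independent, with $w_e\in[1,1+\Lambda]$ on $G$ and $w_e\in[0,\Lambda]$ elsewhere. The expected total weight of the shortcuts at each vertex is at most $\nu\le1$.

Regard $p_t(x,\cdot)$ as the position of $x$ in diffusion space. The mean square displacement, edge length and radius are
$$v_t=\frac1n\sum_x\mathbb E\|p_t(x,\cdot)-\mathbb Ep_t(x,\cdot)\|^2,\qquad g_t=\frac1n\sum_e\mathbb E\,w_eD_t^2(e),\qquad r_t=\frac1n\sum_x\mathbb E\|p_t(x,\cdot)-\tfrac1n\|^2 .$$
The average of $\mathbb ED_t^2(x,z)$ over all pairs is $2r_t$. The average of $\mathbb E\big(D_t(x,z)-\|\mathbb EP_tb_{xz}\|\big)^2$ is at most $2v_t$. Thus $v_t/r_t$ bounds the relative mean square error of the distances.

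**Theorem 6:** Let $G$ have dimension at least $d>4$, and set $\tau_t=\exp(-t^{1-4/d})$. For all $t\ge1$,
$$v_t\le C(g_t+\nu r_t+\tau_t),\qquad\text{and hence}\qquad\frac{v_t}{r_t}\le C\Big(\frac{\log(1/r_t)}t+\nu+\frac{\tau_t}{r_t}\Big). \tag{8}$$
Conversely, if $\nu=0$ and $\operatorname{Var}w_e\ge\gamma>0$ on $G$, then $g_t\le C'(v_t+\tau_t)$. The constant $C$ depends only on $d,K,\Delta,\Lambda$, and $C'$ depends also on $\gamma$.

Without shortcuts, and up to the remainder $\tau_t$, displacement and edge length therefore have the same order.

The radius can be bounded in advance. Since $\mathbb EL\preceq(1+\Lambda)L^G+2\nu I$, convexity of the trace exponential gives $r_t\ge\mathrm e^{-4\nu t}r^G_{(1+\Lambda)t}$, where the superscript refers to $G$ with unit weights. In a range of times where $r^G$ decays polynomially, the relative error tends to zero whenever $\nu=o(t^{-4/d})$. This includes the regime $\nu t\gg1$, in which a typical path may take many shortcuts.

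### D. Groups of exponential growth

The bound (8) does not involve $n$, and it remains useful when $r_t$ is smaller than every power of $t$. It therefore applies to infinite graphs far from the Euclidean setting.

**Corollary 7:** Let $G$ be a Cayley graph of a finitely generated group whose balls grow faster than every polynomial. Suppose that $p_t^G(o,o)\ge\exp(-C_0t^\theta)$ for $t\ge1$, where $0<\theta<1$. For independent, identically distributed weights in $[1,1+\Lambda]$ there is a constant $C$ such that, for $t\ge1$,
$$\sum_y\operatorname{Var}p_t(o,y)\le C\,t^{\theta-1}\sum_y\mathbb E\,p_t(o,y)^2 .$$
In particular, $p_t(o,o)/\mathbb E\,p_t(o,o)\to1$ in probability.

The lamplighter group $\mathbb Z_2\wr\mathbb Z$ and the polycyclic groups of exponential growth satisfy the hypothesis with $\theta=1/3$ [22]. On these graphs, multiplying all weights by a constant other than one can change the return probability by a stretched exponential factor. Independent noise of the same size leaves it deterministic up to a factor $1+o(1)$. We know of no earlier result of this kind for a group of exponential growth.

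## V. Discussion

The robustness of a diffusion geometry can be read from the geometry itself. The lengths of the edges in diffusion space give error bars for individual distances, and their integral over time decides whether the operator homogenizes. In [1], a distortion measured in diffusion space controls the error made by merging points. Here a quantity of the same kind controls the error made by averaging over the noise.

Robustness in this paper means reproducibility, as in the spiral experiment. The deterministic limit generally differs from the diffusion on the noise-free graph, and Theorem 4 identifies it.

We have not treated noise in the masses, and (1) gives poor constants for noise that isolates vertices, such as percolation. We also do not know the exact order of $v_t$ for general graphs of dimension between two and four.

## Appendix

### A. Two concentration lemmas

The first lemma is a form of Marton's coupling [16], [17]. We include the proof because we need one coupling that works from both sides.

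**Lemma 8:** Let $\mathcal A,\mathcal B$ be events of positive probability in the product space. There are jointly distributed random samples $Y\in\mathcal A$ and $Z\in\mathcal B$ such that, for all measurable functions $c_i\ge0$ with $\sum_ic_i^2\le1$,
$$\max\Big\{\mathbb E\sum_{i:Y_i\ne Z_i}c_i(Y),\ \mathbb E\sum_{i:Y_i\ne Z_i}c_i(Z)\Big\}\le\sqrt{2\log\tfrac1{\mathbb P(\mathcal A)}}+\sqrt{2\log\tfrac1{\mathbb P(\mathcal B)}} .$$

*Proof:* Let $\mu_i$ be the law of $\xi_i$. Under $\mathbb P(\cdot\,|\mathcal A)$, let $q_i(y_{<i},\cdot)$ be the $\mu_i$-density of coordinate $i$ given the earlier coordinates. Construct $X$ and $Y$ one coordinate at a time, using a maximal coupling of $\mu_i$ and $q_i(Y_{<i},\cdot)\mu_i$. Then $X$ has law $\mathbb P$ and $Y$ has law $\mathbb P(\cdot\,|\mathcal A)$.

Later coordinates of $Y$ depend on the past only through $Y$, and later coordinates of $X$ are independent of the past. Hence
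$$\mathbb P(X_i\ne Y_i\mid Y)=\Big(1-\frac1{q_i(Y_{<i},Y_i)}\Big)_+,\qquad\mathbb P(X_i\ne Y_i\mid X,Y_{<i})=\big(1-q_i(Y_{<i},X_i)\big)_+ .$$
Taylor's formula gives $(q-1)^2/\max(1,q)\le2(q\log q-q+1)$. By the chain rule for relative entropy and Jensen's inequality, both
$$\mathbb E\sum_i\mathbb P(X_i\ne Y_i\mid Y)^2\quad\text{and}\quad\mathbb E\sum_i\mathbb P(X_i\ne Y_i\mid X)^2$$
are at most $2\log(1/\mathbb P(\mathcal A))$.

Couple $X$ with $Z\in\mathcal B$ in the same way, taking $Y$ and $Z$ conditionally independent given $X$. Then
$$\mathbb E\sum_{i:Y_i\ne Z_i}c_i(Y)\le\mathbb E\sum_ic_i(Y)\big[\mathbb P(X_i\ne Y_i\mid Y)+\mathbb P(X_i\ne Z_i\mid X)\big].$$
The Cauchy-Schwarz inequality gives the claim for $Y$, and the claim for $Z$ follows by symmetry. ∎

**Lemma 9:** Let $F$, $\sigma\ge0$ and $c_i\ge0$ be measurable functions on an event $\mathcal G$, with $\sum_ic_i^2\le1$. Suppose that, for all $\xi,\xi'\in\mathcal G$,
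$$F(\xi)-F(\xi')\le(\sigma(\xi)+\sigma(\xi'))\sum_{i:\xi_i\ne\xi_i'}(c_i(\xi)+c_i(\xi')).$$
Let $r=4\sqrt{2\log(2/\eta)}$. Then there is a number $m$ with $\mathbb P(\mathcal G\cap\{|F-m|>r\sigma\})\le\eta$.

*Proof:* We may assume that $\mathbb P(\mathcal G)>\eta$. Choose a quantile $m$ such that $\mathcal A=\mathcal G\cap\{F-r\sigma\ge m\}$ has probability at least $\eta/2$, while $\mathcal G\cap\{F-r\sigma>m\}$ has probability at most $\eta/2$. Let $\mathcal B=\mathcal G\cap\{F+r\sigma<m\}$.

For $\xi\in\mathcal A$ and $\xi'\in\mathcal B$ we have $F(\xi)-F(\xi')>r(\sigma(\xi)+\sigma(\xi'))$, so the sum in the hypothesis exceeds $r$. If $\mathbb P(\mathcal B)\ge\eta/2$, Lemma 8 would give a coupling under which that sum has mean at most $r$. Hence $\mathbb P(\mathcal B)<\eta/2$. ∎

### B. Proof of Theorem 2

Let $\mathcal G$ be the set of regular samples. For a sample in $\mathcal G$, write $b=b_{xz}$, $D=D_t(x,z)>0$, $R=R_t(x,z)$ and $l_e=D_{t/4}(e)$. Set
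$$u_s=P_sb,\qquad U_s=\int_0^su_v\,dv,\qquad\|f\|_*^2=\langle f,(L+1/t)f\rangle .$$

*Step 1: bounds in one sample.* For $0<s\le t/2$ and $\lambda\ge0$ we have
$$(\lambda+1/t)\int_0^s\mathrm e^{-v\lambda}dv\le\frac32,\qquad(\lambda+1/t)\,\mathrm e^{-2s\lambda}\le\frac1s,\qquad(\lambda+1/t)\,\mathrm e^{-t\lambda/2}\le\frac{(6/5)^2}t .$$
The spectral theorem then gives
$$\|U_s\|_*\le\tfrac32\sqrt R,\qquad\|u_{t+s}\|_*\le D/\sqrt s,\qquad\|u_{t/4}\|\le\tfrac65\sqrt{R/t}. \tag{9}$$
Next, $\nabla_eu_s=\langle P_{t/4}b_e,u_{s-t/4}\rangle$ for $s\ge t/4$, and $\|LP_{t/4}\|\le2/t$. With a dot for the time derivative, it follows that
$$|\nabla_eu_s|\le\tfrac65\,l_e\sqrt{R/t}\qquad(s\ge t/2), \tag{10}$$
$$|\nabla_eu_s|\le l_eD,\qquad|\nabla_e\dot u_s|\le2l_eD/t\qquad(s\ge3t/2). \tag{11}$$
Define
$$\varphi_e=\frac1{\sqrt R}\Big(|\nabla_eU_{t/2}|+\frac2t\int_0^{t/2}|\nabla_eU_s|\,ds\Big)+\frac6{5D\sqrt t}\int_0^{t/2}|\nabla_eu_{t+s}|\,ds .$$
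By (1), (9) and Minkowski's inequality,
$$\Big(\sum_ea_e\varphi_e^2\Big)^{1/2}\le\sqrt\Lambda\,\big(3+\tfrac65\sqrt2\big)\le5\sqrt\Lambda . \tag{12}$$

*Step 2: comparison of two samples.* Let primes refer to a second sample in $\mathcal G$. Duhamel's formula gives
$$D^2-D'^2=\sum_e(w_e'-w_e)\int_0^{2t}\nabla_eu_s\,\nabla_eu'_{2t-s}\,ds .$$
After integration by parts, the integral over $[0,t/2]$ equals
$$\nabla_eU_{t/2}\,\nabla_eu'_{3t/2}+\int_0^{t/2}\nabla_eU_s\,\nabla_e\dot u'_{2t-s}\,ds .$$
By (11), its absolute value is at most $D'\sqrt R\,l_e'\varphi_e$. By (10), the integral over $[t/2,t]$ is at most $D'\sqrt R\,l_e\varphi_e'$ in absolute value. The interval $[t,2t]$ is treated by exchanging the two samples. Dividing by $D+D'$, we obtain
$$|D-D'|\le\sqrt{\max(R,R')}\,\sum_e|w_e-w_e'|\,(l_e'\varphi_e+l_e\varphi_e'). \tag{13}$$

*Step 3: concentration.* Put $c_i=\big(\sum_{e\in E_i}a_e\varphi_e^2/(50\Lambda)\big)^{1/2}$. Each edge lies in at most two sets $E_i$, so (12) gives $\sum_ic_i^2\le1$.

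The weight $w_e$ changes only if $e\in E_i$ for some $i$ with $\xi_i\ne\xi_i'$, and then by at most $a_e$. Moreover, (1) gives $L'+1/t\preceq(1+\Lambda)(L+1/t)$, and the same holds with the samples exchanged. Hence $\max(R,R')\le(1+\Lambda)\min(R,R')$. Applying the Cauchy-Schwarz inequality on each $E_i$ in (13), we find
$$|D-D'|\le(\sigma+\sigma')\sum_{i:\xi_i\ne\xi_i'}(c_i+c_i'),\qquad\sigma=\ell_t\sqrt{50\Lambda(1+\Lambda)R}.$$
Lemma 9 now gives (2), since $4\sqrt{2\cdot50}=40$. ∎

### C. Proof of Theorem 4

We work on functions of mean zero, where $L_s=(L^{-1}+s)^{-1}$. Constants depend only on $\Lambda$. Any two samples satisfy $L'\preceq(1+\Lambda)L$, and hence $L_s'\preceq(1+\Lambda)L_s$. Thus every $L_s$ is within a factor $1+\Lambda$ of $\widetilde L_s$. Define
$$y_e=\sqrt{a_e}\,\widetilde L_s^{-1/2}Q_sb_e,\qquad\delta_s(e)=a_e\|L_s^{-1/2}Q_sb_e\|^2 .$$
Since $L_s^{-1}Q_s^2=(L+sL^2)^{-1}$, we have $\delta_s=\max_e\delta_s(e)$. Using also (1) and $Q_sLQ_s\preceq L_s$, we get
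$$\frac{\delta_s(e)}{1+\Lambda}\le\|y_e\|^2\le(1+\Lambda)\delta_s(e),\qquad\sum_ey_e\otimes y_e\preceq\Lambda(1+\Lambda)I . \tag{14}$$

*Step 1: the tail of the bottleneck index.* For edges $e$ and $j$, let $T_{ej}=\sqrt{a_ea_j}\,\langle b_j,sQ_sb_e\rangle$. Two applications of (1) give
$$\sum_jT_{ej}^2\le\Lambda a_e\,\mathcal E(sQ_sb_e)\le\Lambda a_e\langle b_e,L^{-1}b_e\rangle\le\Lambda^2 .$$
The resolvent identity $Q_s-Q_s'=sQ_s'(L'-L)Q_s$ yields
$$y_e=y_e'+\sum_{j:w_j\ne w_j'}\frac{w_j'-w_j}{a_j}\,T_{ej}\,y_j' . \tag{15}$$
Let $e$ be the first edge that maximizes $\|y_e\|$, and set $c_j=|T_{ej}|/\Lambda$. These numbers depend only on the unprimed sample, and $\sum_jc_j^2\le1$. By (14) and (15),
$$\sqrt{\delta_s}\le C_1\sqrt{\delta_s'}\,\Big(1+\sum_{j:w_j\ne w_j'}c_j\Big).$$
Suppose that $\mathcal B=\{\delta_s\le q\}$ has probability at least $\kappa>0$. Apply Lemma 8 to $\mathcal B$ and to the event on the left below. This gives, for all $r>0$,
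$$\mathbb P\Big(\sqrt{\delta_s}>C_1\sqrt q\,\big(1+r+\sqrt{2\log(1/\kappa)}\big)\Big)\le\mathrm e^{-r^2/2}. \tag{16}$$
Take $\kappa=\eta$ and $r=2$. Then $\mathbb P(\delta_s\le q)\ge\eta$ forces $\overline\delta_s\le Cq\log(2/\eta)$, which proves part 2. Taking instead $q=\overline\delta_s$ and $\kappa=1/2$, and integrating (16), we obtain
$$(\mathbb E\,\delta_s^{\,p})^{1/p}\le Cp\,\overline\delta_s\qquad(p\ge1). \tag{17}$$

*Step 2: changing one edge.* Suppose that two samples differ only at $e$. By (15), $y_e$ is a multiple of $y_e'$, with a factor of absolute value at most $1+\Lambda$. The same is true with the samples exchanged. Since $L_s'-L_s=Q_s'(L'-L)Q_s$, it follows that
$$L_s'-L_s=\vartheta\,(w_e'-w_e)\,Q_sb_e\otimes Q_sb_e,\qquad(1+\Lambda)^{-1}\le|\vartheta|\le1+\Lambda . \tag{18}$$

*Step 3: proof of part 1.* We use the matrix Efron-Stein inequality [18, Theorem 4.2] in the following form. Let $H$ be a bounded symmetric matrix of size at most $n$ that is a function of independent variables $w_e$. Let $H^e$ be obtained by resampling $w_e$, and set $V=\frac12\sum_e\mathbb E[(H-H^e)^2\mid w]$. Then, for every integer $p\ge1$,
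$$\big(\mathbb E\|H-\mathbb EH\|^{2p}\big)^{1/2p}\le2\sqrt p\,\big(n\,\mathbb E\|V\|^p\big)^{1/2p}.$$
Take $H=\widetilde L_s^{-1/2}L_s\widetilde L_s^{-1/2}$, so that $\mathbb EH=I$. By (18) and (14),
$$V\preceq C\sum_e\|y_e\|^2\,y_e\otimes y_e\preceq C\delta_sI .$$
With $p=\lceil\log(n/\eta)\rceil$, inequality (17) gives $(\mathbb E\|H-I\|^{2p})^{1/2p}\le Cp\,\overline\delta_s^{\,1/2}$. Markov's inequality now proves (4).

To prove (5), we may assume that $\varepsilon\le1/2$. Then (4) gives $\|L_s^{-1/2}(\widetilde L_s-L_s)\widetilde L_s^{-1/2}\|\le2\varepsilon$. For $|\arg\zeta|\le3\pi/4$ and $\lambda\ge0$ we have $\sqrt\lambda/|\zeta+\lambda|\le C|\zeta|^{-1/2}$. The resolvent identity therefore yields
$$\|(\zeta+L_s)^{-1}-(\zeta+\widetilde L_s)^{-1}\|\le C\varepsilon/|\zeta| .$$
Integrate against $\mathrm e^{t\zeta}$ along the boundary of $\{|\zeta|\ge1/t,\ |\arg\zeta|\le3\pi/4\}$. Cauchy's formula gives $\|\mathrm e^{-tL_s}-\mathrm e^{-t\widetilde L_s}\|\le C\varepsilon$.

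Finally, the function $y\mapsto\mathrm e^{-t/y}$ has derivative at most $1/t$ on $(0,\infty)$, and $L_s^{-1}=L^{-1}+s$. Hence $\|\mathrm e^{-tL}-\mathrm e^{-tL_s}\|\le s/t$, and (5) follows.

*Step 4: proof of part 3.* Fix an edge $e$ with $a_e>0$ and resample its weight. With probability at least $1-\gamma/n^2$, both samples satisfy the comparison with $M$. In that case (18) gives
$$4\varepsilon\ge\|L_s^{-1/2}(L_s'-L_s)L_s^{-1/2}\|\ge\frac{|w_e'-w_e|}{a_e}\cdot\frac{\delta_s(e)}{1+\Lambda}.$$
Given the first sample, $|w_e'-w_e|\ge\gamma a_e$ with probability at least $\gamma$. It follows that
$$\mathbb P\big(\delta_s(e)>4(1+\Lambda)\varepsilon/\gamma\big)\le n^{-2}.$$
There are fewer than $n^2/2$ edges, so $\overline\delta_s\le4(1+\Lambda)\varepsilon/\gamma$. ∎

### D. Proofs of Theorem 6 and Corollary 7

*Upper bound.* Let $\sigma_e$ be the spectral measure of $L$ at $b_e$. It has total mass 2, and $D_u^2(e)=\int\mathrm e^{-2u\lambda}d\sigma_e(\lambda)$. Use (7) with $u=1/\mu$. Since $d>4$, every sample satisfies
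$$\sigma_e([0,\mu])\le C\mu^{d/2},\qquad\int\mu^{-2}\,d\sigma_e(\mu)\le C . \tag{19}$$
Let primes refer to resampling the single weight $w_e$. Duhamel's formula gives
$$P_t-P_t'=(w_e'-w_e)\int_0^tP_ub_e\otimes P_{t-u}'b_e\,du .$$
In Hilbert-Schmidt norm, therefore,
$$\|P_t-P_t'\|_{\rm HS}^2=(w_e-w_e')^2\iint k(\lambda,\mu)^2\,d\sigma_e(\lambda)\,d\sigma_e'(\mu),\qquad k(\lambda,\mu)=\int_0^t\mathrm e^{-u\lambda-(t-u)\mu}du .$$
For $\lambda\le\mu$ we have $k\le\mathrm e^{-t\lambda}\min\{t,1/(\mu-\lambda)\}$. Splitting at $\mu=2\lambda$ gives
$$\int_{\mu\ge\lambda}k^2\,d\sigma_e'(\mu)\le\mathrm e^{-2t\lambda}\Big(t^2\sigma_e'([0,2\lambda])+4\int\mu^{-2}d\sigma_e'(\mu)\Big).$$
By (19), this is at most $C\mathrm e^{-2t\lambda}$ when $\lambda\le t^{-4/d}$. For larger $\lambda$ it is at most $Ct^2\tau_t^2\le C\tau_t$. The two samples are exchangeable, so the region $\lambda\ge\mu$ contributes the same expectation. We conclude that
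$$\mathbb E\|P_t-P_t'\|_{\rm HS}^2\le C\,\mathbb E\big[(w_e-w_e')^2(D_t^2(e)+\tau_t)\big]. \tag{20}$$

The Efron-Stein inequality, applied to each entry of $P_t$, bounds $nv_t$ by half the sum of (20) over $e$. On $G$ we have $(w_e-w_e')^2\le\Lambda^2w_e$. Off $G$ we have $(w_e-w_e')^2\le\Lambda(w_e+w_e')$, where $w_e'$ is independent of the first sample, and
$$\sum_{e\notin G}(\mathbb Ew_e')\,D_t^2(e)\le2\nu\sum_x\|p_t(x,\cdot)-\tfrac1n\|^2 .$$
Since $\sum_e\mathbb Ew_e\le Cn$, the first inequality in (8) follows.

The function $r_t=\frac1n\mathbb E(\operatorname{Tr}P_{2t}-1)$ is a Laplace transform of a positive measure, so it is log-convex. It satisfies $r_0\le1$ and $\dot r_t=-2g_t$. Therefore
$$2g_t/r_t\le\log(1/r_t)/t, \tag{21}$$
which gives the second inequality in (8).

*Lower bound.* Now let primes refer to an independent copy of all the weights. Given the first sample, $L'P_t=\sum_ew_e'\,b_e\otimes P_tb_e$ is a sum of independent terms. Its second moment is at least its variance, so
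$$\mathbb E\|L'P_t\|_{\rm HS}^2\ge2\gamma\sum_{e\in G}\mathbb ED_t^2(e)\ge\frac{2\gamma}{1+\Lambda}\,ng_t .$$
On the other hand, $L'P_t=L'P_t'+L'(P_t-P_t')$ and $\|L'\|\le2\Delta(1+\Lambda)$. Splitting the spectrum at $t^{-4/d}$ gives $\mathbb E\|L'P_t'\|_{\rm HS}^2\le n(t^{-4/d}g_t+C\tau_t)$. Hence
$$\frac{2\gamma}{1+\Lambda}\,g_t\le2t^{-4/d}g_t+C(v_t+\tau_t).$$
For $t$ above a constant, the first term on the right is absorbed by the left side. For smaller $t\ge1$, the quantity $g_t$ is bounded above and $\tau_t$ is bounded below. This proves Theorem 6. ∎

*Proof of Corollary 7:* Choose $d$ with $1-4/d>\theta$. On a Cayley graph whose balls of radius $\rho$ have at least $c\rho^d$ points, (6) holds for all summable $f$ [23]. Hence (7), (19) and (20) hold with the same proofs. Define
$$v_t=\sum_y\operatorname{Var}p_t(o,y),\qquad r_t=\mathbb Ep_{2t}(o,o)=\sum_y\mathbb Ep_t(o,y)^2,\qquad g_t=\tfrac12\sum_{e\ni o}\mathbb Ew_eD_t^2(e).$$
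Every nonnegative function $F(e,x)$ that is invariant under the group satisfies
$$\sum_eF(e,o)=\tfrac12\sum_{e\ni o}\sum_xF(e,x).$$

Apply this identity first to $F(e,x)=\mathbb E\|(P_t-P_t')\mathbf 1_x\|^2$, where only $w_e$ is resampled. The Efron-Stein inequality extends to countably many variables by martingale convergence, and together with (20) it gives $v_t\le C(g_t+\tau_t)$. Apply the identity next to $F(e,x)=\mathbb Ew_e(\nabla_eP_t\mathbf 1_x)^2$. This gives $\dot r_t=-2g_t$, and hence (21).

For invariantly coupled weights on a Cayley graph, increasing the weights decreases the expected return probability [24, Theorem 5.1]. Thus
$$r_t\ge p^G_{2(1+\Lambda)t}(o,o)\ge\exp(-Ct^\theta).$$
By the choice of $d$, the ratio $\tau_t/r_t$ decays faster than every power of $t$. It follows that $v_t/r_t\le Ct^{\theta-1}$. The last assertion follows from $p_{2t}(o,o)=\|p_t(o,\cdot)\|^2$. ∎
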